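# Minimax Sample Efficient Reinforcement Learning with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the sample complexity of exploration in smooth continuous MDPs, and attains it with a model-free algorithm built from Gaussian Processes (GPs). Grande, Walsh and How bounded the number of non-$\epsilon$-optimal steps of their DGPQ algorithm by $\tilde O(|A|^2\mathcal N^2/(\epsilon^4(1-\gamma)^8))$, where $\mathcal N$ is a covering number of the state space. We introduce Telescoped GPQ (TGPQ), which also needs no planner, and lower the bound to $\tilde O(|A|\mathcal N/(\epsilon^2(1-\gamma)^3))$ under Lipschitz Bellman backups. Higher smoothness reduces it further. For $\nu$-Hölder MDPs in dimension $D$, with any $\nu>0$ and Hölder constant $L$, the bound is

$$\tilde O\left(\frac{|A|\,L^{D/\nu}}{\epsilon^{2+D/\nu}(1-\gamma)^{3+2D/\nu}}\right).$$

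We prove a matching lower bound for all $\epsilon$ up to a constant fraction of the value range, and show that one agent can attain the rate for every $\epsilon$ at once.

## 1. Introduction

A Reinforcement Learning (RL) algorithm is PAC-MDP if, along a single unending trajectory, it behaves near-optimally on all but polynomially many steps. Grande et al. (2014) gave such a guarantee in continuous state spaces for Delayed GPQ (DGPQ), a GP-based learner that never calls a planner. For rewards in $[0,1]$, their Theorem 2 bounds the number of bad steps by

$$\tilde O\left(\frac{|A|^2\mathcal N^2}{\epsilon^4(1-\gamma)^8}\right),\qquad \mathcal N=\mathcal N_S\left(\frac{\epsilon(1-\gamma)}{3L_Q}\right).\tag{1}$$

Here $L_Q$ is a Lipschitz constant and $\mathcal N_S(\cdot)$ is the covering number of the state space. This bound is quadratic in the size of the problem. It also gains nothing from smoothness beyond the first order, although such smoothness is the usual reason for choosing a GP.

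Our first contribution is an accuracy guarantee for a GP that estimates its own noise level and tolerates approximation error (Section 3).

The second, and main, contribution is the algorithm TGPQ and its analysis (Sections 4 and 5). Suppose the state-action space splits into $N$ cells, on each of which a rank-$p$ GP can approximate Bellman backups. Then TGPQ takes $\tilde O(Np^6/(\epsilon^2(1-\gamma)^3))$ bad steps, for every $\epsilon$ and with no additive burn-in term. The case $p=1$ improves every exponent in (1).

Third, we apply this theorem to Hölder MDPs and prove a matching lower bound (Section 6). To our knowledge, this is the first PAC-MDP bound for these classes that is tight simultaneously in accuracy, discount factor, smoothness constant and number of actions, whether or not a planner is allowed.

## 2. Background

### 2.1. Reinforcement Learning

An MDP has states $S\subset\mathbb R^D$, finite actions $A$, rewards $R(s,a)\in[0,R_{\max}]$, a transition kernel, and a discount $\gamma\in[0,1)$. For $x=(s,a)$ and $F:S\to\mathbb R$, let $PF(x)$ be the expectation of $F$ at the next state.

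From now on values are measured in units of $V_{\max}=R_{\max}/(1-\gamma)$. We write

$$\alpha=1-\gamma,\qquad r=R/V_{\max}\in[0,\alpha],\qquad \bar\epsilon=\epsilon/V_{\max}\in(0,1].$$

All values then lie in $[0,1]$, and $1/(\alpha\bar\epsilon^2)=R_{\max}^2/(\epsilon^2(1-\gamma)^3)$. The Bellman operator is $\mathcal TF(s)=\max_a(r+\gamma PF)(s,a)$, with fixed point $V^*$.

Let $x_t=(s_t,a_t)$, and let $\mathbb E_t$ condition on the history up to $s_t$. The value of the learning algorithm at time $t$ is $V^{\mathcal A_t}(s_t)=\mathbb E_t\sum_{j\ge0}\gamma^jr(x_{t+j})$. We use the same criterion as Grande et al.

**Definition 1.** Step $t$ is a **mistake** if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\bar\epsilon$. The **sample complexity** is a bound on the total number of mistakes that holds with probability $1-\delta$.

### 2.2. Gaussian Processes

We use local GPs of finite rank. The agent is given a measurable partition of $S\times A$ into $N$ **cells** and a measurable map $\phi:S\times A\to\mathbb R^p$ with $\|\phi\|\le1$. A GP lives on one cell and has prior mean zero and covariance $B^2\phi(x)^\top\phi(x')$, where $B\ge1$.

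The map $\phi$ takes at most $M$ values on each cell, and its level sets within a cell are called **sites**. In the applications this is arranged by rounding. Only $\log M$ enters the sample complexity.

**Definition 2.** A function $f$ on $S\times A$ is **representable** if, for each cell, some $\theta$ with $\|\theta\|\le B$ satisfies $|f-\theta^\top\phi|\le\xi$ on that cell.

Let $\mathrm{Lip}(\ell)$ be the set of $\ell$-Lipschitz functions $S\to[0,1]$. For $\ell=\infty$ it consists of all measurable functions $S\to[0,1]$.

**Assumption 1.** For a known $\ell\in(0,\infty]$, the operator $\mathcal T$ maps $\mathrm{Lip}(\ell)$ into itself. The functions $r$ and $PF$, for $F\in\mathrm{Lip}(4\ell)$, are representable.

The first condition is automatic when $\ell=\infty$. Note that the constant $1=P1$ is representable.

### 2.3. Related Work

PAC exploration in metric spaces goes back to Kakade et al. (2003). C-PACE (Pazis & Parr, 2013) and its sharper successor (Pazis & Parr, 2016) plan over stored samples, while DGPQ extends the planner-free Delayed Q-learning of Strehl et al. (2006). All of these pay for a cover at the Lipschitz scale.

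For finite MDPs, Lattimore & Hutter (2012) proved the lower bound $\Omega(|S||A|/(\epsilon^2(1-\gamma)^3))$. Zhang et al. (2021) match it with a model-free method when $\epsilon\le1/\mathrm{poly}(|S|,|A|,1/(1-\gamma))$, and obtain $(1-\gamma)^{-5.5}$ in general. The restriction on $\epsilon$ obstructs discretization, because the number of cells grows as $\epsilon$ shrinks.

Episodic regret is well studied in metric spaces (Song & Sun, 2019; Sinclair et al., 2019). Our use of local features follows Maran et al. (2024). Their regret over $T$ episodes, under a Bellman-closure condition, scales as $N\sqrt T$, which corresponds to $N^2$ in sample complexity. Hu & Simchi-Levi (2026) determine the minimax episodic regret for a Sobolev kernel model. These regret bounds do not limit the number of mistakes on an unending trajectory.

The closest technique is that of Chen et al. (2026), who treat finite MDPs with a generative model and build on variance-reduced value iteration (Sidford et al., 2018). They telescope the value function over dyadic snapshots and use $V\ge\mathcal TV$ to control the variance of the differences. We use both ideas. Their method keeps the differences uniformly small through slow, synchronous updates. An online agent cannot choose where it samples, and Lemmas 3–5 address this difficulty.

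## 3. GPs that Learn Their Noise Level

Fix parameters $\tau\in(0,1]$ and $\beta\ge4$. A GP of **range** $d\le1$ is offered inputs from its cell, with labels in $[0,d]$. It accepts some of them and gives each accepted sample $(x_i,y_i)$ a noise variance $v_i$. With $\phi_i=\phi(x_i)$, define

$$\Lambda=B^{-2}I+\sum_i\frac{\phi_i\phi_i^\top}{v_i},\qquad \sigma^2(x)=\phi(x)^\top\Lambda^{-1}\phi(x),\qquad \mu(x)=\phi(x)^\top\Lambda^{-1}\sum_i\frac{\phi_iy_i}{v_i}.$$

Let $\mu'$ be the same posterior mean with labels $y_i^2/d$. Let $\bar\mu$ be $\mu$ clipped to $[0,d]$, and let $w=\max\{\beta\sigma,\tau\}$. The GP reports the bounds

$$\underline f=\max\{\mu-w,0\},\qquad \overline f=\min\{\mu+w,d\}.$$

An offer at $x$ is accepted exactly when $\beta\sigma(x)>\tau$. Its noise variance, computed at $x$ before the label is used, is

$$v=\max\{d\mu'-\bar\mu^2+3dw,\ dw,\ \sigma^2\}.$$

Variance weighting of this kind is due to Zhou et al. (2021) and Zhou & Gu (2022). The acceptance test appears in DGPQ, and Zhang et al. (2023) use such a test against misspecification. The recursion in the following proof adapts that of Dani et al. (2008).

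**Lemma 1.** Suppose that, given the past and the $n$th offered input $x_n$, the labels $y_n$ and $y_n^2/d$ have means $f(x_n)$ and $f'(x_n)$, for fixed representable functions $f,f'$ with values in $[0,d]$. Let $\mathrm{Var}_n$ be the conditional variance of $y_n$. Put $\Gamma=8p\log(2B\beta/\tau)$ and $K=21\beta^2\Gamma$, and assume

$$\beta^2\ge80\Gamma+512\log(2/\delta_1),\qquad \xi\le\tau/(4\sqrt\Gamma).\tag{2}$$

Then, with probability at least $1-\delta_1$:

(a) $\underline f\le f\le\overline f$ on the whole cell at all times.

(b) There are $\omega_n\ge0$ with $\sum_n\omega_n\le K$ such that, for all $n$ and all $\lambda\in(0,1]$,

$$\overline f(x_n)-\underline f(x_n)\le3\tau+\lambda\,\mathrm{Var}_n/d+d\,\omega_n/\lambda.$$

The left side may be computed just before offer $n$ or just before offer $n-1$.

**Proof.** *Information bound.* For accepted samples let $u_i=\sigma^2(x_i)/v_i\le1$, computed before the update, and let $U$ be any partial sum of the $u_i$. Acceptance gives $1/v_i\le\beta^2u_i/\tau^2$. With $c=(B\beta/\tau)^2\ge1$,

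$$U\le2\sum_i\log(1+u_i)=2\log\det(B^2\Lambda)\le2p\log(1+cU/p)\le2p\log(4c)+U/2.$$

Hence $\sum_iu_i\le\Gamma$ and $\sum_i1/v_i\le\beta^2\Gamma/\tau^2$.

*Confidence.* For either sequence of labels, let $\zeta_i$ be the centered label. Put $W=\|\sum_i\phi_i\zeta_i/v_i\|^2_{\Lambda^{-1}}$. Separating noise, approximation error and prior bias, Cauchy–Schwarz gives

$$|\mu-f|\le\xi+\sigma\Big(\sqrt W+\xi\sqrt{\textstyle\sum_i1/v_i}+1\Big),$$

and likewise for $|\mu'-f'|$. While both values of $W$ are at most $\beta^2/16$, both errors are at most $\tau/4+3\beta\sigma/4\le w$. Then $d\mu'-\bar\mu^2$ is within $3dw$ of the label variance, so the next accepted sample has

$$\mathrm{Var}\le v\le\max\{\mathrm{Var}+6dw,\ \sigma^2\}.\tag{3}$$

Since $y\mapsto y^2/d$ is 2-Lipschitz on $[0,d]$, both labels satisfy $\mathbb E\zeta^2\le4v$ and $|\zeta|\le d$.

Let $e=\phi(x)^\top\Lambda^{-1}\sum_i\phi_i\zeta_i/v_i$ before this update, so that $|e|\le\beta\sigma/4$. By Sherman–Morrison, $W$ changes by $T_1+T_2-T_3$, where

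$$T_1=\frac{2e\zeta}{v(1+u)},\qquad T_2=\frac{u\zeta^2}{v(1+u)},\qquad T_3=\frac{e^2}{v(1+u)}.$$

From $v\ge d\beta\sigma$ we get $|T_1|\le1/2$ and $0\le T_2\le1/16$. Conditionally, $\mathbb ET_1=0$, $\mathbb ET_1^2\le16T_3$ and $\mathbb ET_2^2\le\mathbb ET_2\le4u$. The inequality $\exp(z)\le1+z+z^2$ for $|z|\le1$ yields

$$\mathbb E\exp\big((T_1+T_2)/32\big)\le\exp\big((T_3+5u)/32\big).$$

Thus $\exp((W-5\sum_iu_i)/32)$ is a supermartingale when stopped as soon as either $W$ exceeds $\beta^2/16$. By Ville's maximal inequality and (2), stopping occurs with probability at most $\delta_1$. This proves (a).

*Width.* An update replaces $\Lambda$ by a matrix at most $2\Lambda$. The interval in (b) therefore has length at most $\min\{d,3w\}$, with $w$ computed just before offer $n$.

For a rejected offer, $w=\tau$ and we put $\omega_n=0$. For an accepted offer, put $\omega_n=21\beta^2u$. If $v=\sigma^2$, then $u=1$ and the bound $d$ suffices. Otherwise (3) gives $w^2=\beta^2uv\le\beta^2u(\mathrm{Var}_n+6dw)$, so

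$$3w\le3\beta\sqrt{u\,\mathrm{Var}_n}+18d\beta^2u\le\lambda\,\mathrm{Var}_n/d+21d\beta^2u/\lambda.\qquad\blacksquare$$

## 4. GPs for Model-Free RL

### 4.1. The Cost of Resetting

Lemma 1 requires a fixed target, whereas a value estimate keeps changing. DGPQ resolves this by erasing every GP after every overwrite. Its bound consequently multiplies the number of overwrites by the cost of relearning the entire space.

TGPQ instead writes the current value function as a short sum of frozen decrements, created at different time scales. Most overwrites retire only the most recent decrements. Each decrement is also cut into layers by magnitude, since Lemma 1 charges less for a target with a small range.

### 4.2. Telescoped GPQ

Set

$$\eta=\frac{\alpha\bar\epsilon}{20},\qquad J=4\Big\lceil\log_2\frac{NM}{\eta}\Big\rceil,\qquad \lambda=\frac{\bar\epsilon}{80J^3},\qquad \delta_1=\frac{\delta}{2NJ2^J}.$$

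Let $\tau$ be the largest power of two not exceeding $\eta/(4J^2)$. Let $\beta\ge4$ be the least number satisfying the first inequality of (2).

**Versions.** The agent stores a table $Q$ with one entry per site, initially $1$. A counter $k$ records the number of steps on which the table has changed. Version $k$ of the value function is

$$V_k(s)=\inf_{s'}\big\{\max_aQ(s',a)+\ell\|s-s'\|\big\}.$$

This is the largest function in $\mathrm{Lip}(\ell)$ below $\max_aQ$. For $\ell=\infty$ it is simply $\max_aQ$.

**Blocks.** A **block** is a dyadic interval of integers $I\subseteq[0,2^J)$ of length at least 2. Let $I^-$ be its first element, $I^+$ its last, and $I^\circ$ the first element of its upper half. The block is **live** while $k$ lies in its upper half. Its decrement is $\Delta_I=V_{I^-}-V_{I^\circ}$.

Write $\lfloor k\rfloor_j=2^j\lfloor k/2^j\rfloor$. A live block of length $2^j$ has $I^-=\lfloor k\rfloor_j$ and $I^\circ=\lfloor k\rfloor_{j-1}$. Live blocks correspond to the nonzero binary digits of $k$, so there are at most $J$ of them, and

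$$V_k=1-\sum_{I\text{ live}}\Delta_I.\tag{4}$$

**Layers.** For $d\in\{\tau,2\tau,4\tau,\dots,1/2\}$, let $\mathrm{lay}_d(u)=\min\{(u-d)_+,d\}$. There are at most $J$ layers, because $1/\tau<8J^2/\eta\le2^J$. For $u\in[0,1]$ the layers sum to $(u-\tau)_+$.

Each cell has one GP of range $d$ for every live block $I$ and layer $d$. This GP learns $P\,\mathrm{lay}_d(\Delta_I)$, and its lower bound is written $\underline f_{I,d}$. Each cell also has a reward GP of range 1, with upper bound $\overline r$. The optimistic backup is

$$C(x)=\Big(\overline r(x)+\gamma\Big(1-\sum_{I\text{ live}}\sum_d\underline f_{I,d}(x)\Big)\Big)_+.$$

**Algorithm 1: Telescoped GPQ (TGPQ).** Start with $Q\equiv1$, $k=0$ and empty reward GPs. At each step $t$, do the following, omitting lines 2–5 when $t=1$.

1. Observe $s_t$ and execute $a_t\in\arg\max_aQ(s_t,a)$, breaking ties in a fixed order.
2. In the cell of $x_{t-1}$, offer $x_{t-1}$ to the reward GP with a fresh $\mathrm{Bernoulli}(r(x_{t-1}))$ label.
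3. In that cell, for each live $I$ and each $d$, offer $x_{t-1}$ to the corresponding GP with label $\mathrm{lay}_d(\Delta_I(s_t))$.
4. At each site of that cell where $Q>C+\eta$, set $Q\leftarrow C$.
5. If the table changed, increment $k$. In every cell, discard the GPs of blocks that are no longer live and start empty GPs for the newly live block.

Let $k_t$ and $C_t$ be the version and backup in force at line 1 of step $t$. We include the coin of line 2 in the history underlying $\mathbb E_t$. Because the agent acts before it learns, $k_{t+1}$ is determined before $s_{t+1}$ is drawn.

No transitions are retained, and only the $J+1$ snapshots $V_{\lfloor k\rfloor_j}$ are needed. Resets and snapshot copies can be made lazily, using one time stamp per cell. Memory is $O(NMJ+NJ^2p^2)$. A step costs $O(MJ^2p^2)$ operations plus $O(J)$ value evaluations. An evaluation takes $|A|$ lookups when $\ell=\infty$, and a scan of the table, as in DGPQ, otherwise.

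## 5. The Sample Complexity of TGPQ

Throughout this section, Assumption 1 holds with

$$\xi\le\frac{\lambda\alpha}{24p^2+4\sqrt\Gamma}.\tag{5}$$

Since $\lambda\alpha=\eta/(4J^3)\le\tau$, this implies the second part of (2), as well as $6p\xi\le\tau\le\alpha$.

Lemma 2 establishes optimism. Lemma 3 shows that certain Jensen gaps telescope along the trajectory. Lemma 4 controls monotone sequences of functions within a cell. Lemma 5 then bounds the Bellman error by the Jensen gaps, a small constant and a summable remainder.

Table entries stay in $[0,1]$, and each overwrite lowers an entry by more than $\eta$. Hence $k\le NM/\eta<2^J$, and $V_k$ is nonincreasing in $k$. For versions that are never reached, let $V_k$ equal the final version.

For the analysis, let every discarded GP continue to receive the transitions from its cell. At most $NJ2^J$ GPs are ever created, and each has its target fixed before its labels are drawn. Both $\mathrm{lay}_d(\Delta_I)$ and $\mathrm{lay}_d(\Delta_I)^2/d$ lie in $\mathrm{Lip}(4\ell)$, and a reward label equals its own square. Lemma 1 therefore applies to every GP.

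**Definition 3.** The **good event** is the event that the conclusions of Lemma 1 hold for every GP. It has probability at least $1-\delta/2$.

**Lemma 2.** On the good event, for all $k,s,a,t$,

$$V_k\ge V^*,\qquad V_k(s)\ge PV_k(s,a)-2\alpha,\qquad V_{k_t}(s_t)\le C_t(x_t)+3\eta.$$

**Proof.** By (4) and Lemma 1(a), $C\ge r+\gamma PV_k$ throughout version $k$. Every table entry is either 1 or an earlier value of $C$, and the $V_k$ decrease. Thus $\max_aQ\ge\mathcal TV_k$. As $\mathcal TV_k\in\mathrm{Lip}(\ell)$, we obtain $V_k\ge\mathcal TV_k$. Iterating gives $V_k\ge V^*$. It also gives $V_k(s)\ge\gamma PV_k(s,a)\ge PV_k(s,a)-\alpha$.

Next, $Q\le C+\eta$ holds everywhere at the start of each step. Initially $\overline r=1$, because representability of the constant 1 gives $\beta B\|\phi\|\ge4(1-\xi)\ge1$. Line 4 restores the inequality in the only cell that received data. Line 5 can only increase $C$, since lower bounds are nonnegative and an empty GP has lower bound 0. Hence $V_{k_t}(s_t)\le Q(x_t)\le C_t(x_t)+\eta$. $\blacksquare$

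The slack in Lemma 2 will be used in Section 6.2.

**Definition 4.** For convex $\psi$, the **Jensen gap** of $F$ at $x$ is

$$\mathrm{Jen}_x(\psi,F)=P\psi(F)(x)-\psi(PF(x))\ge0.$$

Let $\psi_d(u)=d^{-1}\int_0^u\mathrm{lay}_d$ and $\psi_d^+(u)=(u-d)_+$. With $k=k_t$, define

$$\Theta_t=\sum_{j=1}^J\sum_d\Big[\mathrm{Jen}_{x_t}\big(\psi_d,V_{\lfloor k\rfloor_j}-V_{\lfloor k\rfloor_{j-1}}\big)+\mathrm{Jen}_{x_t}\big(\psi_d^+,V_{\lfloor k\rfloor_j}-V_k\big)\Big].$$

**Lemma 3.** There is an adapted process $\Xi_t\in[0,1]$ such that, on the good event,

$$\Theta_t\le2J^2(\Xi_t-\mathbb E_t\Xi_{t+1}+2\alpha).$$

**Proof.** Each of the at most $2J^2$ terms has the form $\mathrm{Jen}(\psi,F_k-F'_k)$. Here $F_k\ge F'_k$ are snapshots that are nonincreasing in $k$, and $\psi$ has slopes in $[0,1]$ with $\psi(0)=0$.

The map $g(u,u')=u-\psi(u-u')$ is nondecreasing in each argument and satisfies $g(u-c,u'-c)=g(u,u')-c$. So $H_k=g(F_k,F'_k)$ lies between $F'_k$ and $F_k$ and is nonincreasing in $k$. By Lemma 2, for $x=(s,a)$,

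$$H_k(s)\ge g\big(PF_k(x),PF'_k(x)\big)-2\alpha=PH_k(x)+\mathrm{Jen}_x(\psi,F_k-F'_k)-2\alpha.$$

Monotonicity in $k$ gives $PH_{k_t}(x_t)\ge\mathbb E_tH_{k_{t+1}}(s_{t+1})$. Take $\Xi_t$ to be the sum of $H_{k_t}(s_t)$ over all terms, divided by $2J^2$. $\blacksquare$

Different points of a cell may have very different transition laws, and they may be visited at very different times. The next lemma handles this using barycentric spanners (Awerbuch & Kleinberg, 2008).

**Lemma 4.** Fix a cell.

(a) There are at most $p$ points $\bar x_n$ in the cell such that every representable $h\ge0$ satisfies $h\le2\sum_nh(\bar x_n)+3p\xi$ on the cell.

(b) Let $g_1\le g_2\le\cdots$ and $h_1,h_2,\dots$ be finite sequences of representable functions with values in $[0,1]$, with $\sum_{b'\le b}h_{b'}\le g_b$ for all $b$. Then there are $\rho_b\ge0$ such that

$$h_b\le(\rho_b+\lambda)(g_b+\alpha)\ \text{ on the cell},\qquad \sum_b\rho_b\le\Upsilon:=32p^3\log_2(2/\alpha).$$

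**Proof.** Work in the span of the cell's features, of dimension $p'\le p$. For a function $G$ from the cell to $[\alpha,2]$, define

$$\Phi(G)=\sup_{\bar x_1,\dots,\bar x_{p'}}\left|\det\left(\frac{\phi(\bar x_1)}{G(\bar x_1)},\dots,\frac{\phi(\bar x_{p'})}{G(\bar x_{p'})}\right)\right|.$$

Choose points attaining at least half of this supremum. By Cramer's rule, every $x$ in the cell has an expansion

$$\frac{\phi(x)}{G(x)}=\sum_nc_n\frac{\phi(\bar x_n)}{G(\bar x_n)},\qquad |c_n|\le2.\tag{6}$$

Applying the linear approximant of a representable $h\ge0$ gives

$$h(x)\le G(x)\Big(2\sum_n\frac{h(\bar x_n)}{G(\bar x_n)}+\frac{3p\xi}{\inf G}\Big).\tag{7}$$

The choice $G\equiv1$ proves (a).

For (b), put $G_b=g_b+\alpha$ and form groups from the last index downward. If $b^*$ is the largest remaining index, its group consists of all $b\le b^*$ with $G_b\ge G_{b^*}/(8p)$ on the whole cell. Within the group use the points chosen for $G=G_{b^*}$, and set

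$$\rho_b=16p\sum_nh_b(\bar x_n)/G(\bar x_n).$$

By (7) and (5), $h_b\le(\rho_b+24p^2\xi/\alpha)G_b\le(\rho_b+\lambda)G_b$. Since $\sum_{b\le b^*}h_b\le G$, the $\rho_b$ in one group sum to at most $16p^2$.

It remains to count groups. Let $G'\le G$ be the leading functions of two consecutive groups, so that $G'(x)<G(x)/(8p)$ at some $x$. Some linear function of $\phi$ is within $2\xi\le G/3$ of $G$. Applying it to (6) gives $\frac23\le\frac43\sum_n|c_n|$, so some $|c_n|\ge1/(2p)$.

Replacing that $\bar x_n$ by $x$ multiplies the absolute determinant by $|c_n|$. Replacing $G$ by $G'$ then multiplies it by at least $8p$. Therefore $\Phi(G')\ge2\Phi(G)$. All values of $\Phi$ lie within a factor $(2/\alpha)^p$ of each other, so there are at most $1+p\log_2(2/\alpha)\le2p\log_2(2/\alpha)$ groups. $\blacksquare$

**Lemma 5.** On the good event there are $z_t\ge0$, with $\sum_tz_t\le Z:=10NpJ^3\Upsilon K/\lambda$, such that

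$$C_t(x_t)-r(x_t)-\gamma PV_{k_{t+1}}(x_t)\le2J\lambda\Theta_t+3\eta+z_t.$$

**Proof.** The argument is pathwise, so the choices below may depend on the entire run. Fix a cell and consider the steps with $x_t$ in that cell. Write $k=k_t$. Each GP entering $C_t$ receives at most one other offer before it is offered $x_t$. Thus Lemma 1(b) applies, and we write $\omega$ for the corresponding $\omega_n$.

Using the points of Lemma 4(a), define $m(k)=2\sum_nP(V_0-V_k)(\bar x_n)$. This is nondecreasing in $k$ and lies in $[0,2p]$. On the cell,

$$P(V_{k'}-V_{k''})\le m(k'')-m(k')+3p\xi\qquad(k'\le k'').\tag{8}$$

Let $\mathrm{err}_{I,d}=P\,\mathrm{lay}_d(\Delta_I)(x_t)-\underline f_{I,d}(x_t)\ge0$. By (4), the quantity to be bounded is at most

$$P(V_k-V_{k_{t+1}})(x_t)+(\overline r-r)(x_t)+J\tau+\sum_{I\text{ live}}\sum_d\mathrm{err}_{I,d}.$$

By (8), the first term is at most $3p\xi$ plus a remainder that sums over time to at most $2p$. Reward labels have variance at most $\alpha$. The second term is therefore at most $3\tau+\lambda\alpha$ plus a remainder that sums to at most $K/\lambda$.

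Now fix a layer $d$. Call a block **heavy** if $m(I^+)-m(I^-)>d/2$, and **light** otherwise. Blocks of equal length are disjoint, so at most $4pJ/d$ blocks are heavy. A maximal light block is either $[0,2^J)$ or half of a heavy block, so there are at most $8pJ/d$ of them.

*Heavy blocks.* The function $\psi_d$ is convex with a $(1/d)$-Lipschitz derivative. Hence

$$\psi_d(u)\ge\psi_d(u_0)+\psi_d'(u_0)(u-u_0)+\tfrac d2\big(\psi_d'(u)-\psi_d'(u_0)\big)^2.$$

Take $u=\Delta_I(s')$ and $u_0=P\Delta_I(x_t)$, and average over the next state $s'$. The label is $d\psi_d'(\Delta_I)$, so its variance is at most $2d\,\mathrm{Jen}_{x_t}(\psi_d,\Delta_I)$. Lemma 1(b) gives

$$\mathrm{err}_{I,d}\le3\tau+2\lambda\,\mathrm{Jen}_{x_t}(\psi_d,\Delta_I)+d\omega/\lambda.\tag{9}$$

Summed over time and over all heavy blocks, the last term is at most $4pJK/\lambda$.

*Light blocks.* Fix a maximal light block, with first element $k^*$ and length $2^j$. List its sub-blocks of one given length in increasing order as $I_1,I_2,\dots$, and put

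$$h_b=P\,\mathrm{lay}_d(\Delta_{I_b}),\qquad g_b=P\psi_d^+(V_{k^*}-V_{I_b^\circ}).$$

These functions are representable, and the $g_b$ are nondecreasing. We have $V_{k^*}-V_{I_b^\circ}\ge\sum_{b'\le b}\Delta_{I_{b'}}$. Also, $\psi_d^+$ is superadditive on $[0,\infty)$ and dominates $\mathrm{lay}_d$. Thus $\sum_{b'\le b}h_{b'}\le g_b$, and Lemma 4(b) supplies numbers $\rho_b$.

Suppose $I_b$ is live. If $\rho_b\le\lambda$, use $\mathrm{err}_{I_b,d}\le h_b(x_t)$. Otherwise use Lemma 1(b) with parameter $\lambda/\rho_b$, noting that the label variance is at most $d\,h_b(x_t)$. Both cases give

$$\mathrm{err}_{I_b,d}\le3\tau+2\lambda\big(g_b(x_t)+\alpha\big)+d\rho_b\omega/\lambda.\tag{10}$$

Because $I_b$ is live, $k^*=\lfloor k\rfloor_j$ and $k\ge I_b^\circ$. Lightness and (8) give $P(V_{k^*}-V_k)(x_t)\le d/2+3p\xi\le d$, and $\psi_d^+$ vanishes on $[0,d]$. Therefore

$$g_b(x_t)\le P\psi_d^+(V_{k^*}-V_k)(x_t)=\mathrm{Jen}_{x_t}\big(\psi_d^+,V_{\lfloor k\rfloor_j}-V_k\big).$$

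Sum the last term of (10) over time, over $b$, over the at most $J$ lengths, and over the maximal light blocks. The total is at most $8pJ^2\Upsilon K/\lambda$.

*Collecting terms.* Every Jensen gap used above is a term of $\Theta_t$, and each is used by at most $J$ live blocks. The constant terms total at most

$$3p\xi+\big(3(J^2+1)+J\big)\tau+(2J^2+1)\lambda\alpha\le3\eta.$$

Let $z_t$ be the sum of the remainders at time $t$. Summing over layers and cells,

$$\sum_tz_t\le N\big(2p+(1+4pJ^2+8pJ^3\Upsilon)K/\lambda\big)\le Z.\qquad\blacksquare$$

We can now state the main result. Let $\iota=\log\big(3NMBp/(\alpha\bar\epsilon\delta)\big)$.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le V_{\max}$ and $0<\delta<1$, and suppose Assumption 1 holds with $\xi\le c\,\alpha\bar\epsilon/(p^2\iota^4)$. Then, with probability at least $1-\delta$, TGPQ satisfies

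$$\sum_{t=1}^\infty\big(V^*(s_t)-V^{\mathcal A_t}(s_t)-\bar\epsilon/2\big)_+=O\left(\frac{Np^6\iota^9}{\alpha\bar\epsilon}\right).$$

In particular, its number of mistakes is

$$O\left(\frac{N\,p^6\,\iota^9\,R_{\max}^2}{\epsilon^2(1-\gamma)^3}\right).$$

**Proof.** The parameters satisfy $J=O(\iota)$, $\beta^2=O(p\iota)$, $\Gamma=O(p\iota)$ and $\Upsilon=O(p^3\iota)$. So (5) holds for small $c$, and $Z=O(Np^6\iota^9/\bar\epsilon)$.

Since $k_{t+1}$ is determined at time $t$, we have $PV_{k_{t+1}}(x_t)=\mathbb E_tV_{k_{t+1}}(s_{t+1})$. Combine Lemmas 2, 3 and 5, using $4J^3\lambda=\bar\epsilon/20$ and $\Xi_{t+1}\ge0$. On the good event,

$$V_{k_t}(s_t)\le r(x_t)+\gamma\mathbb E_tV_{k_{t+1}}(s_{t+1})+\tfrac{\bar\epsilon}{20}(\Xi_t-\gamma\mathbb E_t\Xi_{t+1})+8\eta+z_t.$$

Subtract the identity $V^{\mathcal A_t}(s_t)=r(x_t)+\gamma\mathbb E_tV^{\mathcal A_{t+1}}(s_{t+1})$, and note that $8\eta=\frac25\alpha\bar\epsilon$. The adapted process

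$$X_t=\Big(V_{k_t}(s_t)-V^{\mathcal A_t}(s_t)-\tfrac{\bar\epsilon}{20}\Xi_t-\tfrac25\bar\epsilon\Big)_+\in[0,1]$$

then satisfies $X_t\le\gamma\mathbb E_tX_{t+1}+z_t$ on the good event. Multiplying by $1+\alpha$ gives

$$\mathbb E_tX_{t+1}-X_t\ge\alpha X_t-2z_t.\tag{11}$$

Let $Y_t=2-X_t\in[1,2]$. The product $\prod_{t\le T}Y_{t+1}/\mathbb E_tY_{t+1}$ is a nonnegative martingale with mean one. With probability at least $1-\delta/2$ it never exceeds $2/\delta$. In that case

$$\sum_{t\le T}\log(Y_t/\mathbb E_tY_{t+1})\le\log(4/\delta)\quad\text{for all }T.$$

By (11) and the mean value theorem, each summand is at least $\alpha X_t/2-2z_t$. Hence $\sum_tX_t\le(4Z+2\log(4/\delta))/\alpha$.

Finally, $V_{k_t}\ge V^*$ implies $X_t\ge(V^*(s_t)-V^{\mathcal A_t}(s_t)-\bar\epsilon/2)_+$. Each mistake contributes more than $\bar\epsilon/2$ to this sum. $\blacksquare$

## 6. Results for Smooth MDPs

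In this section, constants and the powers of logarithms hidden by $\tilde O$ may depend on $D$, $\nu$ and the kernel bandwidth.

### 6.1. Upper Bounds

Grande et al. take $L_Q$ as an input and regress on backups of an $L_Q$-Lipschitz table, without listing formal regularity hypotheses. Part (a) below makes the hypothesis explicit: these backups are Lipschitz, as is assumed for C-PACE. This allows deterministic dynamics. We make no claim when only $Q^*$ is Lipschitz.

For $\nu>0$ put $q=\lceil\nu\rceil-1$. Let $\|f\|_\nu$ be the maximum of the sup norms of the derivatives of $f$ of orders $0,\dots,q$ and the $(\nu-q)$-Hölder constants of those of order $q$. Let $\mathcal M(\nu,L)$ be the class of MDPs on $[0,1]^D$ with

$$\|R(\cdot,a)/R_{\max}\|_\nu\le L,\qquad \|PF(\cdot,a)\|_\nu\le L$$

for every action $a$ and every measurable $F:S\to[0,1]$. For example, the second condition holds if the transition density has Hölder norm at most $L$ as a function of the current state.

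**Corollary 1.** With suitable cells and features, TGPQ has the following sample complexities.

(a) *Lipschitz backups.* Let $S$ be compact and $\gamma\ge1/2$. Suppose $R+\gamma PV$ is $L_Q$-Lipschitz in $s$ whenever $V:S\to[0,V_{\max}]$ is $L_Q$-Lipschitz. With $\mathcal N$ as in (1), the sample complexity is

$$\tilde O\left(\frac{|A|\,\mathcal N\,R_{\max}^2}{\epsilon^2(1-\gamma)^3}\right).$$

(b) *Hölder MDPs.* On $\mathcal M(\nu,L)$ it is

$$\tilde O\left(\frac{|A|\,R_{\max}^2}{\epsilon^2(1-\gamma)^3}\left(\frac{L\,R_{\max}}{\epsilon(1-\gamma)^2}\right)^{D/\nu}\right).\tag{12}$$

(c) *RBF kernel.* Let $S=[0,1]^D$ and $L\ge1$. Suppose $r(\cdot,a)$ and each $PF(\cdot,a)$, for $F\in\mathrm{Lip}(\infty)$, is a constant in $[-L,L]$ plus a function of norm at most $L$ in the Hilbert space of the RBF kernel. Then the sample complexity is $\tilde O\big(|A|R_{\max}^2/(\epsilon^2(1-\gamma)^3)\big)$.

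**Proof.** We first verify Assumption 1 for an arbitrary $\xi\in(0,1)$.

(a) Take $\ell=L_Q/V_{\max}$. The choice $V=0$ shows that $r$ is $\ell$-Lipschitz. Hence $\gamma PF$ is $2\ell$-Lipschitz for $F\in\mathrm{Lip}(\ell)$, and $PF$ is $16\ell$-Lipschitz for $F\in\mathrm{Lip}(4\ell)$. For each action, use the Voronoi cells of a cover of radius $\xi/(16\ell)$, with $\phi\equiv1$ and $p=M=B=1$. Refining the cover in (1) gives $N=O(|A|\mathcal N(1+\alpha\bar\epsilon/\xi)^D)$.

(b) Take $\ell=\infty$. For each action, use cubes on which the Taylor polynomial of degree $q$ has error at most $\xi/2$. This requires $N=O(|A|(L/\xi)^{D/\nu})$ cells. The features are the $p=\binom{q+D}{D}$ monomials centered at a corner of the cube, divided by $\sqrt p$, and $B=pL$. If $q=0$, then $M=1$. Otherwise evaluate the monomials after rounding $s$ within its cube to a grid of spacing at most $\xi/(2DL)$. Rounding adds error at most $\xi/2$, and $M=O((L/\xi)^D)$.

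(c) Take $\ell=\infty$ and one cell per action. The RBF kernel of bandwidth $\vartheta$ has features

$$\exp(-\|s\|^2/2\vartheta^2)\,s^\kappa\big/\big(\vartheta^{|\kappa|}\sqrt{\kappa!}\big),$$

indexed by multi-indices $\kappa$. The squares of those with $|\kappa|>n$ sum to a Poisson tail probability, which is at most $2^{-n}\exp(D/\vartheta^2)$. Truncation at $n=O(\log(2L/\xi))$ therefore costs at most $\xi/2$. The functions are $(L/\vartheta)$-Lipschitz, so we may round as in (b). Add a constant feature and divide all features by $\sqrt2$. Then $B=2L$, $p=O(\log^D(2L/\xi))$ and $M=O((L/\xi)^D)$.

Now let $\iota_0=\log(3|A|L/(\alpha\bar\epsilon\delta))$, with $\mathcal N$ in place of $L$ in (a). Choose $\xi=c'\alpha\bar\epsilon/\iota_0^4$ in (a) and (b), and $\xi=c'\alpha\bar\epsilon/\iota_0^{2D+4}$ in (c). Then $\iota=O(\iota_0+\log(1/c'))$, and in (c) the same bound holds for $p^{1/D}$. Theorem 1 applies once $c'$ is a small enough constant. $\blacksquare$

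### 6.2. All Accuracies at Once

Both DGPQ and TGPQ take $\epsilon$ as an input. Removing it gives a Uniform-PAC guarantee in the sense of Dann et al. (2017), at the price of computation and memory that grow with time.

**Theorem 2.** There is an agent, not given $\epsilon$, that on every MDP in $\mathcal M(\nu,L)$ satisfies (12) for all $0<\epsilon\le V_{\max}$ simultaneously, with probability at least $1-\delta$.

**Proof.** For $n\ge0$, let copy $n$ of TGPQ be configured as in Corollary 1(b), with $\bar\epsilon=2^{-n}$ and failure probability $\delta2^{-n-1}$. Write $Q^{(n)},\eta_n,\xi_n$ for its table and parameters. Copy 0 exists from the start, and copy $n\ge1$ is created just after line 4 of step $2^n$.

Let $\hat Q$ be the minimum of the existing tables and let $\hat V=\max_a\hat Q$. The agent acts greedily on $\hat Q$, and every existing copy learns from the resulting transitions. Between lines 4 and 5 the tables are reconciled. While some site of some copy has $Q^{(n)}>\min_{\rm site}\hat Q+2\eta_n$, that entry is set to $\min_{\rm site}\hat Q+\eta_n$. Each such write lowers an entry by more than $\eta_n$. So reconciliation terminates, and the bound on the number of versions is preserved.

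Assume the good events of all copies. We claim that every table always dominates $r+\gamma P\hat V$. Since $\hat V$ only decreases, it suffices to check each write.

- Line 4 writes at least $r+\gamma PV_k$ for a snapshot $V_k\ge\hat V$.
- A reconciliation write preserves the claim because $r+\gamma P\hat V$ varies by at most $4\xi_n\le\eta_n$ on a site.

Thus $\hat V\ge\mathcal T\hat V$, and so $\hat V\ge V^*$.

Each snapshot of copy $n$ other than $V_0\equiv1$ satisfies $\hat V\le V_k\le\hat V+2\eta_n$ when it is taken. As $2\eta_n\le\alpha$, the first two conclusions of Lemma 2 follow. The third follows from

$$V_{k_t}(s_t)\le\hat Q(x_t)+2\eta_n\le Q^{(n)}(x_t)+2\eta_n\le C_t(x_t)+3\eta_n.$$

The remainder of Section 5 uses the action rule only through Lemma 2. It therefore applies to copy $n$ for $t>2^n$. Take a union bound over copies. Given $\bar\epsilon$, choose $n$ with $2^{-n}\le\bar\epsilon<2^{1-n}$, and count the first $2^n\le2/\bar\epsilon$ steps as mistakes. $\blacksquare$

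### 6.3. A Matching Lower Bound

We place many copies of the two-state problem of Jaksch et al. (2010) under smooth bumps. Ortner & Ryabko (2012) use a related embedding for undiscounted regret.

**Theorem 3.** For each $\nu$ and $D$ there are $L_0,c>0$ with the following property. Let $L\ge L_0$, $|A|\ge2$, $\gamma\ge1/2$ and $\bar\epsilon\le1/3600$. For every algorithm there are an MDP in $\mathcal M(\nu,L)$ and an initial state on which, with probability at least $1/80$, the number of mistakes is at least

$$\frac{c\,|A|}{\alpha\bar\epsilon^2}\left(\frac{L}{\alpha\bar\epsilon}\right)^{D/\nu}.$$

This matches (12) up to logarithmic factors. The case $\nu=1$, with $L_Q=LV_{\max}$, shows that Corollary 1(a) is tight as well.

**Proof.** *Construction.* Put $b=400\bar\epsilon\le1/9$. Split $[0,1/2]^D$ into $n=m^D$ equal cubes with centers $o_1,\dots,o_n$. Let $\varphi_i\in[0,1]$ be rescaled copies of one smooth bump, supported inside these cubes, with $\varphi_i(o_i)=1$. Let $\chi\in[0,1]$ be a fixed smooth function that vanishes on $[0,1/2]^D$ and equals 1 at $g=(1,\dots,1)$.

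Draw actions $a_1^*,\dots,a_n^*$ independently and uniformly, and set $r=\alpha\chi$. From $(s,a)$ the process moves to $g$ with probability

$$\pi(s,a)=\frac\alpha2+(1-\alpha)\chi(s)+\frac{\alpha b}2\sum_i\varphi_i(s)\mathbf 1\{a=a_i^*\},$$

and otherwise to a uniformly random center. It starts at a uniformly random center.

We have $\|PF(\cdot,a)\|_\nu\le1+\|\pi(\cdot,a)\|_\nu=O(1+\alpha bm^\nu)$. For a small constant $c_1$ and large $L_0$, the choice $m=\lfloor(c_1L/(\alpha b))^{1/\nu}\rfloor\ge1$ puts the MDP in $\mathcal M(\nu,L)$.

All centers have the same optimal value, and the Bellman equations give

$$V^*(g)-V^*(o_i)=\frac1{1+\gamma(1+b/2)}\ge\frac25.$$

Call a step **wrong** if it plays an action other than $a_i^*$ at $o_i$. Every wrong step has the same gap $\Delta=V^*-Q^*\ge\alpha b/10$, and every other step has gap zero. Hence

$$V^*(s_t)-V^{\mathcal A_t}(s_t)=\Delta\,\mathbb E_t\sum_{j\ge0}\gamma^j\mathbf 1\{t+j\text{ is wrong}\}\le\Delta/\alpha.\tag{13}$$

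*Wrong steps remain likely.* Let $T=n|A|/(72\alpha b^2)\ge2/\alpha$ and fix $t\le T$. Let $\mathbb P_{i,a}$ be the law conditioned on $a_i^*=a$, and let $\mathbb P_{i,0}$ be the law with bump $i$ removed. The process leaves the set of centers with probability at most $\alpha$ and returns with probability $\alpha/2$. By induction, under each of these laws it is at a center with probability at least $1/3$.

Let $Y_{i,a}\in[0,1]$ be the indicator that $s_t$ is a center, multiplied by the probability that the agent, given its earlier history, would avoid $a$ if shown $o_i$. The identity of the center is uniform, so the probability that step $t$ is wrong is the average of $\mathbb E_{i,a}Y_{i,a}$ over $(i,a)$. The average of $\mathbb E_{i,0}Y_{i,a}$ is at least $\frac13(1-1/|A|)\ge\frac16$.

Each play of $a$ at $o_i$ contributes at most

$$\mathrm{KL}\big(\mathrm{Ber}(\alpha/2)\,\|\,\mathrm{Ber}(\alpha(1+b)/2)\big)\le\alpha b^2$$

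to $\mathrm{KL}(\mathbb P_{i,0}\|\mathbb P_{i,a})$. The expected number of visits to $o_i$ by time $t$ is at most $t/n$. By the Pinsker and Jensen inequalities, the average total variation distance up to time $t$ is at most $\sqrt{t\alpha b^2/(2n|A|)}\le1/12$. So step $t$ is wrong with probability at least $1/12$.

*Counting mistakes.* For $t\le T/2$, the loss (13) has expectation at least $(1-e^{-1})\Delta/(12\alpha)\ge\Delta/(20\alpha)$. It is bounded by $\Delta/\alpha$, so it exceeds $\Delta/(40\alpha)\ge\bar\epsilon$ with probability at least $1/40$.

The fraction of mistakes among the first $\lfloor T/2\rfloor$ steps thus has mean at least $1/40$, and it exceeds $1/80$ with probability at least $1/80$. The same holds for some fixed choice of the $a_i^*$ and the initial state. Substituting the values of $T$ and $n$ completes the proof. $\blacksquare$

## 7. Conclusions

Replacing the global reset of DGPQ by a telescoping family of GPs gives a planner-free learner whose sample complexity is linear in the number of cells and scales as $\epsilon^{-2}(1-\gamma)^{-3}$ per cell. On Hölder MDPs of every order, this is minimax optimal up to logarithmic factors, so a planner cannot substantially reduce the worst-case number of mistakes.

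The results are theoretical, and the constants have not been tuned for practice. For $\nu>1$ the work per step grows with the number of sites in a cell. The factor $p^6$ is constant or polylogarithmic in our applications, and we do not claim that it is optimal for general kernels.

## References

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

Chen, Z., Lu, C., and Zhang, Z. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

Dani, V., Hayes, T., and Kakade, S. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

Dann, C., Lattimore, T., and Brunskill, E. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

Grande, R., Walsh, T., and How, J. Sample efficient reinforcement learning with Gaussian processes. *ICML*, 2014.

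Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

Kakade, S., Kearns, M., and Langford, J. Exploration in metric state spaces. *ICML*, 2003.

Lattimore, T. and Hutter, M. PAC bounds for discounted MDPs. *ALT*, 2012.

Maran, D., Metelli, A. M., Papini, M., and Restelli, M. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024.

Ortner, R. and Ryabko, D. Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*, 2012.

Pazis, J. and Parr, R. PAC optimal exploration in continuous space Markov decision processes. *AAAI*, 2013.

Pazis, J. and Parr, R. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. *AAAI*, 2016.

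Sidford, A., Wang, M., Wu, X., Yang, L., and Ye, Y. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

Sinclair, S., Banerjee, S., and Yu, C. L. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151, 2019.

Song, Z. and Sun, W. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.

Strehl, A., Li, L., Wiewiora, E., Langford, J., and Littman, M. PAC model-free reinforcement learning. *ICML*, 2006.

Zhang, W., He, J., Fan, Z., and Gu, Q. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. *ICML*, 2023.

Zhang, Z., Zhou, Y., and Ji, X. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. *ICML*, 2021.

Zhou, D. and Gu, Q. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

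Zhou, D., Gu, Q., and Szepesvári, C. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.
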